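\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\bw}{\mathbf w}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}

\title{Approximate Nash Equilibria of Dynkin Games with Hedging in Brownian Markets and Application to Game Options with General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

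\begin{abstract}
We study a continuous time nonzero-sum Dynkin game whose two players also trade, in a possibly incomplete Brownian market with at least one risky asset. The payoff processes are bounded and continuous, and each player prefers that the other one stops. We show that the game has an $\e$-Nash equilibrium in pure stopping times, for every $\e>0$ and for all concave nondecreasing utilities on the real line which satisfy a standard integrability condition. Existence in incomplete markets was known for exponential utilities. As an application we obtain indifference prices of game options which are consistent with equilibrium behavior. We also show that $\e$ cannot be taken to be zero for any smooth, strictly increasing, non-exponential utility of the buyer in this class.
\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A55; 60G40; 91G20; 93E20.

\medskip
\noindent{\bf Keywords}: Nonzero-sum game; Dynkin game; Game option; Incomplete market; Utility-based hedging; Indifference price.

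\section{Introduction}

In a Dynkin game two players $a_1$ and $a_2$ choose stopping times $\tau_1$ and $\tau_2$. Play ends at the earlier of the two, and $a_i$ receives an amount $\Gamma^i(\tau_1,\tau_2)$. The main financial example is the game option of Kifer \cite{kifer}, which its buyer may exercise and its seller may cancel. In a complete market this contract has a unique arbitrage-free price, the value of a zero-sum game. In an incomplete market the preferences of the parties matter.

K\"uhn \cite{kuhn} proposed the following model. Each party trades in the underlying assets so as to maximize expected utility. Thus $a_i$ evaluates a pair of stopping times by
\begin{equation}\label{intro}
J_i(\tau_1,\tau_2)=\sup_G E\big[u_i\big(G_T+\Gamma^i(\tau_1,\tau_2)\big)\big],
\end{equation}
where $G$ runs over the gains from trade. One looks for a Nash equilibrium point (NEP for short), that is, a pair from which neither player gains by deviating. K\"uhn proved existence when both utilities are exponential and the stopping dates are discrete. He also showed by an example that for other utilities an NEP need not exist.

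Hamad\`ene and Zhang \cite{HZ} took up the problem in continuous time and for arbitrary utilities. They proved that an NEP exists for general payoff processes such that each player prefers the other to stop. In their application to game options, however, the parties do not trade: $G=0$ in (\ref{intro}). Kentia and K\"uhn \cite{KK} restored trading and obtained an NEP in continuous time, again for two exponential utilities. Other developments treat many players \cite{HH}, unordered payoffs \cite{LS} and $g$-expectations \cite{GQ}.

In all these existence results, whether a player wishes to stop in one state of the world does not depend on what happens in the other states. In (\ref{intro}) with a general utility it does. The decision depends on current wealth, and wealth results from a hedge which was chosen with all states in view. The backward induction and the monotone iteration used in these works then break down. To our knowledge, no general existence result is available for (\ref{intro}) in an incomplete market beyond exponential utilities, even for approximate equilibria.

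The purpose of this paper is to give one. We work in a market whose filtration is generated, under a martingale measure, by a Brownian motion. Some components of the Brownian motion, at least one, are traded. The payoffs are bounded, continuous and ordered as in \cite{HZ}, and may depend on the whole path. The utilities are concave, nondecreasing and finite on $\R$, and they and their conjugates are integrable. The players may have different beliefs, endowments and credit lines. In this setting we prove the following.
\begin{itemize}
\item For every $\e>0$ there is an $\e$-NEP in pure stopping times (Theorem \ref{main}).
\item Every such game option has a seller's and a buyer's indifference price, in the sense that the premium and the $\e$-equilibria which it induces are consistent for all $\e>0$ (Theorem \ref{price}).
\item The restriction to $\e>0$ is necessary. For every strictly increasing $C^2$ utility of the buyer in our class which is not exponential, some game option has no exact NEP (Theorem \ref{sharp}).
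\end{itemize}

The reason for existence is that a Brownian asset lets both players bet on a public coin in an arbitrarily short time. We first construct an equilibrium on a finite tree in which such coins are traded. We cannot simply pass to the limit, because the stopping rules may depend on the finest scale of the tree. Instead we certify the equilibrium by finitely many martingales and one Lipschitz inequality. We then prove that any such certificate can be reproduced, up to a small error, on the given Brownian filtration.

Several ingredients are borrowed. Convexification by lotteries is classical in general equilibrium theory \cite{PT}. Henderson and Hobson \cite{HeHo} showed that a risk averse holder of a timing option may wish to gamble, and Dolinsky \cite{dol} showed that optimal shortfall hedges of game options may fail to exist. Theorem \ref{sharp} rests on the gambling effect. Our certificate combines the utility duality of \cite{KLSX,KW} with the martingale duality for stopping of \cite{DK,rogers}. The smoothing of a value function in Lemma \ref{transfer} follows Krylov \cite{krylov}.

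Section 2 states the problem and the main result, and shows that uniformly bounded hedges suffice. Section 3 constructs the equilibrium. Section 4 deals with game options.

\section{Formulation of the problem}

Fix $T>0$ and integers $d\ge1$, $d'\ge0$, and put $D=d+d'$. Let $W=(B,B')$ be a Brownian motion in $\R^d\times\R^{d'}$ on $(\Omega,\cF,P)$. Let $(\cF_t)_{t\le T}$ be its completed natural filtration, with $\cF=\cF_T$. We write $\cT$ for the set of stopping times with values in $[0,T]$, and $E_\tau=E[\,\cdot\,|\cF_\tau]$. The projection of $\R$ onto a compact interval $I$ is denoted by $\Pi_I$.

The measure $P$ is a martingale measure. There are $d$ risky assets, whose discounted prices are stochastic integrals of an invertible predictable matrix with respect to $B$. Gains from trade are therefore the stochastic integrals with respect to $B$, and the market is incomplete when $d'\ge1$. Let $\cG$ be the set of bounded processes of the form $G=\int_0^\cdot H\,dB$.

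Player $a_i$ has a credit line $\ell_i\in(0,\infty]$ and a measurable utility $u_i:\Omega\times\R\to\R$, whose first argument we omit. For a bounded random variable $R$ put
\[
\cU_i(R)=\sup\big\{E[u_i(G_T+R)]:\ G\in\cG,\ G\ge-\ell_i\big\}.
\]
The supremum does not change if the gains are only required to be bounded from below: stop them at a high level and use Fatou's lemma.

Player $a_i$ also has two payoff processes $X^i,Y^i$ and a terminal payoff $\xi^i$. For $\tau_1,\tau_2\in\cT$ let
\begin{align*}
\Gamma^1(\tau_1,\tau_2)&=X^1_{\tau_1}1_{\{\tau_1<\tau_2\}}+Y^1_{\tau_2}1_{\{\tau_2\le\tau_1,\,\tau_2<T\}}+\xi^11_{\{\tau_1=\tau_2=T\}},\\
\Gamma^2(\tau_1,\tau_2)&=Y^2_{\tau_1}1_{\{\tau_1<\tau_2\}}+X^2_{\tau_2}1_{\{\tau_2\le\tau_1,\,\tau_2<T\}}+\xi^21_{\{\tau_1=\tau_2=T\}},
\end{align*}
and $J_i(\tau_1,\tau_2)=\cU_i(\Gamma^i(\tau_1,\tau_2))$. As in \cite{kuhn,KK}, a player's stopping time does not react to the other player's hedge. We assume the following for $i=1,2$.

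\medskip
\noindent{\bf A1.} $X^i,Y^i$ are adapted and continuous, and $|X^i|,|Y^i|,|\xi^i|\le b$ for a constant $b>0$.

\noindent{\bf A2.} $X^i\le Y^i$ and $X^i_T\le\xi^i$.

\noindent{\bf A3.} $u_i$ is concave and nondecreasing in $x$, $E|u_i(x)|<\infty$ for all $x\in\R$, and $E[\tilde u_i(y)]<\infty$ for all $y>0$, where $\tilde u_i(y)=\sup_x\{u_i(x)-xy\}$.

\begin{rem}
A player with belief $P_i\sim P$, bounded endowment $x_i$ and utility function $\varphi_i$ corresponds to $u_i(x)=\frac{dP_i}{dP}\varphi_i(x_i+x)$. The last condition in {\bf A3} is then the usual finiteness of the dual functional, $E^{P_i}[\tilde\varphi_i(y\,dP/dP_i)]<\infty$. If $P_i=P$, it says that the slope of $\varphi_i$ tends to $\infty$ at $-\infty$ and to $0$ at $+\infty$. It also holds if the market price of risk is bounded and $\tilde\varphi_i(y)\le c(y^p+y^{-p})$ for some $c,p$. No smoothness or asymptotic elasticity is required.
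\end{rem}

\begin{defn}
Let $\e\ge0$. A pair $(\tau_1^*,\tau_2^*)\in\cT^2$ is an $\e$-NEP if for all $\tau\in\cT$
\[
J_1(\tau,\tau_2^*)\le J_1(\tau_1^*,\tau_2^*)+\e,\qquad J_2(\tau_1^*,\tau)\le J_2(\tau_1^*,\tau_2^*)+\e .
\]
An NEP is a $0$-NEP.
\end{defn}

Here is our main result.

\begin{thm}\label{main}
In the above market, under {\bf A1}--{\bf A3}, the game has an $\e$-NEP for every $\e>0$.
\end{thm}

For pricing we need a version in which an initial payment is determined together with the equilibrium. For $q\in\R$ put $q_1=q$, $q_2=-q$ and $J_i^q(\tau_1,\tau_2)=\cU_i(\Gamma^i(\tau_1,\tau_2)+q_i)$.

\begin{thm}\label{param}
Assume {\bf A1}--{\bf A3}. Let $\bar q\ge0$ and $\e>0$, and let $F:\R^2\to\R$ be continuous. There are $q\in[-\bar q,\bar q]$, $\gamma=(\gamma_1,\gamma_2)\in\R^2$ and $(\tau_1^*,\tau_2^*)\in\cT^2$ such that
\begin{equation}\label{fix}
q=\Pi_{[-\bar q,\bar q]}\big(q+F(\gamma)\big)
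\end{equation}
and, for $i=1,2$ and all $\tau\in\cT$,
\[
J_i^q(\tau_1^*,\tau_2^*)\ge\gamma_i-\e,\qquad J_1^q(\tau,\tau_2^*)\le\gamma_1+\e,\qquad J_2^q(\tau_1^*,\tau)\le\gamma_2+\e .
\]
\end{thm}

Theorem \ref{main} is the case $\bar q=0$. We prove Theorem \ref{param} in the next section. The following preliminary result provides a bound on the hedges which does not depend on the claim.

\begin{lem}\label{trunc}
Assume {\bf A3} and let $b',\e>0$. There is a compact interval $I_i\subset[-\ell_i,\infty)$ containing $0$ such that, whenever $|R|\le b'$,
\[
\cU_i(R)\le\e+\sup\big\{E[u_i(G_T+R)]:\ G\in\cG\text{ takes its values in }I_i\big\}.
\]
Consequently there is an integrable $\Theta\ge0$ such that
\begin{equation}\label{cont}
\cU_i(R)-\cU_i(R')\le\e+E[\Theta(R-R')^+]\qquad\text{whenever }|R|,|R'|\le b'.
\end{equation}
\end{lem}

\begin{proof}
We drop the index $i$. The first claim implies (\ref{cont}), with $\Theta=u(x_*)-u(x_*-1)$ and $x_*=\min I-b'$.

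For the first claim we need only consider gains with $E[u(G_T+R)]\ge E[u(-b')]$. Use $u(x)\le\tilde u(y)+xy$ with $y=1$ on $\{G_T\ge0\}$ and $y=2$ on $\{G_T<0\}$. Since $E[G_T]=0$, we get
\[
E[u(-b')]\le E|\tilde u(1)|+E|\tilde u(2)|+2b'-E[G_T^-].
\]
Hence, with a constant $c$ independent of $R$ and $G$,
\begin{equation}\label{L1}
E|G_T|\le c.
\end{equation}
For $K>0$ let $\theta=\inf\{t:|G_t|=K\}\wedge T$ and $A=\{|G_\theta|=K\}$. Then $P(A)\le c/K$.

\medskip
{\it The case $\ell<\infty$.} Take $K>\ell$, so that $G_\theta=K$ on $A$. For every $y>0$, stopping $G$ at $\theta$ lowers the expected utility by at most
\[
E\big[1_A(\tilde u(y)+yb'+yG_T-u(-b'))\big]\le E\big[1_A(\tilde u(y)+yb'-u(-b'))\big]+yc .
\]
Choose $y$ small, then $K$ large, and take $I=[-\ell,K]$.

\medskip
{\it The case $\ell=\infty$.} For $x\in\R$ and $\tau\in\cT$ put
\[
v_\tau(x)=\esssup_{G\in\cG}E_\tau[u(x+G_T-G_\tau)].
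\]
The family on the right is directed upwards, and $E_\tau[u(x)]\le v_\tau(x)\le E_\tau[\tilde u(y)]+xy$ for $y>0$. Fix $x$. The family $(v_\tau(x))_{\tau\in\cT}$ is a uniformly integrable supermartingale system: $v_\sigma(x)=v_\tau(x)$ on $\{\sigma=\tau\}$, and $E_\sigma[v_\tau(x)]\le v_\sigma(x)$ if $\sigma\le\tau$. We show that
\[
a(\tau):=E[v_\tau(x)]=\sup_{G\in\cG} E[u(x+G_T-G_\tau)]
\]
is continuous along monotone sequences. For $\tau_n\downarrow\tau$ this follows from $a(\tau_n)\le a(\tau)$ and dominated convergence for each $G$.

Let $\tau_n\uparrow\tau$. Choose a concave nondecreasing version of $v_\tau(\cdot)$, and let $\tilde v$ be its conjugate. Then $\tilde v(y)$ is integrable for $y>0$, and $v_\tau(x)$ is the infimum of $\tilde v(y)+xy$ over rational $y>0$. Given $\delta>0$, there is thus a positive $\cF_\tau$-measurable $y$ with finitely many values such that $E[\tilde v(y)+xy]<a(\tau)+\delta$. In a Brownian filtration $\cF_\tau=\bigvee_n\cF_{\tau_n}$, so we may take $y$ to be $\cF_{\tau_n}$-measurable for some $n$. For $G\in\cG$ we then have
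\[
E[u(x+G_T-G_{\tau_n})]\le E[v_\tau(x+G_\tau-G_{\tau_n})]\le E[\tilde v(y)+y(x+G_\tau-G_{\tau_n})]<a(\tau)+\delta .
\]
Therefore $a(\tau_n)\downarrow a(\tau)$.

A uniformly integrable supermartingale system whose expectation is continuous along monotone sequences has the form $(V_\tau)_{\tau\in\cT}$, where $V$ is a right continuous supermartingale whose Doob--Meyer increasing process is continuous (see \cite{DL} and \cite[Ch.~VII]{DM}). All martingales are continuous here, so $V$ is continuous. We deduce that there is a constant $K'=K'(x,\e)$ with the following property:
\begin{equation}\label{restart}
\begin{array}{c}
\text{for each $\tau\in\cT$, some $G'\in\cG$ vanishes on $[0,\tau]$ and satisfies}\\[2pt]
|G'|\le K'\quad\text{and}\quad E\big|v_\tau(x)-E_\tau[u(x+G'_T)]\big|\le\e/4 .
\end{array}
\end{equation}
Indeed, let $\bar\tau$ be $\tau$ rounded up to a finite grid. By continuity and uniform integrability, $E[V_\tau-V_{\bar\tau}]\le\e/8$ for all $\tau$ if the grid is fine enough. For each grid point choose a bounded gain which starts there, so that the expected shortfalls from $V$ sum to at most $\e/8$. Let $G'$ be the one which starts at $\bar\tau$.

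Return to $G$, $\theta$ and $A$. Let $\hat G$ equal $G$ up to $\theta$. On $\{G_\theta=\pm K\}$ continue it with the gain given by (\ref{restart}) for $\tau=\theta$ and $x=\pm K+b'$. Since $R\le b'\le R+2b'$,
\[
E[u(\hat G_T+R+2b'1_A)]\ge E[u(G_T+R)]-\e/2 .
\]
For $\alpha\in(0,1)$, concavity and monotonicity now give
\[
E\big[u((1-\alpha)\hat G_T+R)\big]\ge(1-\alpha)\big(E[u(G_T+R)]-\e/2\big)+\alpha E\big[u(-b'-2b'1_A/\alpha)\big].
\]
The quantity $E[u(G_T+R)]$ is bounded uniformly in $G$ and $R$. Choose $\alpha$ small and then $K$ large. The right side is then at least $E[u(G_T+R)]-\e$, and $\hat G$ is bounded by a constant independent of $G$ and $R$.
\end{proof}

\section{Construction of an approximate Nash equilibrium point}

Throughout this section {\bf A1}--{\bf A3} hold, and $\bar q$, $F$ and $\e$ are fixed. Let $I_1,I_2$ be the intervals of Lemma \ref{trunc} for $b'=b+\bar q$.

We begin by restricting the players to disjoint finite sets of dates. Trading remains continuous. For an integer $N$ let $t_k=kT/N$, and let $\bw=(W_{t_k}-W_{t_{k-1}})_{1\le k\le N}$. Given disjoint sets $\cK_1,\cK_2\subset\{1,\dots,N-1\}$, put $\cK=\cK_1\cup\cK_2\cup\{N\}$. A {\it grid strategy} of $a_i$ is a stopping time of $(\cF_{t_k})_k$ with values in $\cK_i\cup\{N\}$.

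\begin{lem}\label{reduce}
There are $N,\cK_1,\cK_2$ and bounded Lipschitz functions
\[
h^i_k:\R^{DN}\times(I_i+[-\bar q,\bar q])\to\R,\qquad i=1,2,\quad k\in\cK,
\]
concave in the last variable, with the following properties. For a $\cK$-valued random variable $\rho$ put
\[
\hat J_i^q(\rho)=\sup\big\{E[h^i_\rho(\bw,G_T+q_i)]:\ G\in\cG\text{ takes its values in }I_i\big\}.
\]
Then, for $|q|\le\bar q$ and all grid strategies $k_1,k_2$:

(i) $|J_i^q(t_{k_1},t_{k_2})-\hat J_i^q(k_1\wedge k_2)|\le2\e$;

(ii) for each $\tau\in\cT$ there is a grid strategy $k_1'$ with $J_1^q(\tau,t_{k_2})\le J_1^q(t_{k_1'},t_{k_2})+2\e$, and likewise for $a_2$.
\end{lem}

\begin{proof}
Among the dates $lT/m$, $1\le l<m$, give those with $l$ odd to $a_1$ and the others to $a_2$. Suppose that the opponent of $a_i$ stops at $\sigma$, which is one of the opponent's dates or $T$. For $\tau\in\cT$ let $\tau'$ be the first date of $a_i$ in $[\tau,T)$, or $T$ if there is none. Then $\tau'\le\tau+2T/m$.

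If $\sigma<\tau$ or $\tau=T$, replacing $\tau$ by $\tau'$ does not change the payoff of $a_i$. If $\tau=\sigma<T$, the new payoff is $Y^i_\sigma$, which is no smaller than the old one. If $\tau<\sigma$, the old payoff is $X^i_\tau$, and by {\bf A2} the new one is at least $X^i_{\tau'\wedge\sigma}$. The loss is thus at most $\sup_{|t-s|\le2T/m}|X^i_t-X^i_s|$. By (\ref{cont}) and dominated convergence, (ii) holds for large $m$. Fix such an $m$.

Let $R$ be the payoff of $a_i$ when the game ends at a given one of these dates or at $T$. The random function $x\mapsto u_i(x+R)$ is an integrable random element of $C(I_i+[-\bar q,\bar q])$. It can be approximated in $L^1$ by a finite sum $\sum_l1_{A_l}\phi_l$, where $(A_l)$ is a partition and the $\phi_l$ are concave and Lipschitz. Take $N=2^jm$ with $j$ large. By martingale convergence and density of Lipschitz functions, the vector $(1_{A_l})_l$ can be approximated in $L^1$ by a Lipschitz function $(\pi_l(\bw))_l$. After a projection we may assume that this function takes its values in the simplex.

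Let $\cK_i$ be the set of indices of the dates of $a_i$ on this finer grid, and use the functions $\sum_l\pi_l\phi_l$ as the $h^i_k$. We can make the sum of the $L^1$ errors over the $m$ dates at most $\e$. Together with Lemma \ref{trunc}, this gives (i).
\end{proof}

These objects are now fixed. Let $\Lambda$ be a constant which bounds the $|h^i_k|$ and their Lipschitz constants and satisfies $I_i\subset[-\Lambda,\Lambda]$. For $|q|\le\bar q$ and $z,g\in\R$ define
\begin{align*}
\psi^i_k(\bw,z)&=\max_{g\in I_i}\{h^i_k(\bw,g+q_i)-zg\},\\
\chi^i_k(\bw,g)&=h^i_k(\bw,\Pi_{I_i}g+q_i)-\Lambda\dist(g,I_i).
\end{align*}
Both functions are $\Lambda$-Lipschitz in each argument. The first is convex in $z$, and $-\Lambda\le\psi^i_k\le\Lambda(1+|z|)$.

We next describe the certificate of equilibrium. Let $\V$ be the Euclidean space with coordinates
\[
g^i,\quad \nu^i,\quad z^i_k,\quad \mu^i_k\qquad(i=1,2,\ k\in\cK).
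\]
For $1\le j\le d$ let $\V_j$ be the subspace on which all the $z^i_k$ vanish. For $d<j\le D$ let $\V_j$ be the subspace on which $g^1=g^2=0$.

A {\it Brownian control} consists of bounded predictable processes $H^j$ with values in $\V_j$, $1\le j\le D$, and $\cF_{t_l}$-measurable bits $e_l\in\{0,1\}$, $1\le l\le N$. Its increments are
\[
M_l=\sum_{j=1}^D\int_{t_{l-1}}^{t_l}H^j\,dW^j\in\V .
\]
So the coordinates $g$ are driven by the traded noise, the coordinates $z$ by the untraded noise, and $\mu,\nu$ by both.

Let $y=(y^1,y^2)\in\R^2$. Given $M=(M_1,\dots,M_N)\in\V^N$, write $g^i_l,\nu^i_l,z^i_{l,k},\mu^i_{l,k}$ for the coordinates of $M_l$, and put
\begin{equation}\label{sums}
\begin{gathered}
\hat G^i=\sum_lg^i_l,\qquad \hat\nu^i=\sum_l\nu^i_l,\\
\hat Z^i_k=y^i+\sum_{l\le k}z^i_{l,N}+\sum_{l>k}z^i_{l,k},\qquad
\hat\mu^i_k=\sum_{l\le k}\mu^i_{l,N}+\sum_{l>k}\mu^i_{l,k}.
\end{gathered}
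\end{equation}
Here $\hat Z^i_k$ plays the role of the marginal utility of $a_i$ if the game ends at $t_k$. Given $e\in\{0,1\}^N$, and with $\min\emptyset=N$, put
\begin{gather*}
k_i(e)=\min\{k\in\cK_i:e_k=1\},\qquad \rho(e)=k_1(e)\wedge k_2(e),\\
A_i(e)=\{k\in\cK_i:k<k_{3-i}(e)\}\cup\{k_{3-i}(e)\}.
\end{gather*}
The set $A_i(e)$ lists the indices at which the game can end if $a_i$ deviates. Finally, for parameters $q$, $\gamma$ and $y$, define
\begin{equation}\label{f}
\begin{split}
f(\bw,M,e)=\sum_{i=1}^2\Big\{&\Big(\max_{k\in A_i(e)}\big[\psi^i_k(\bw,\hat Z^i_k)-\hat\mu^i_k\big]-\gamma_i\Big)^+\\
&+\Big(\gamma_i-\chi^i_{\rho(e)}(\bw,\hat G^i)+\hat\nu^i\Big)^+\Big\}.
\end{split}
\end{equation}
This function is nonnegative. It is Lipschitz in $(\bw,M)$, with a constant which does not depend on $e,q,\gamma,y$.

\begin{lem}\label{verify}
Suppose that a Brownian control satisfies $E[f(\bw,M,e)]\le\delta$, and let $k_i^*=k_i(e)$. Then for $i=1,2$ and every grid strategy $k_i$ of $a_i$,
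\[
\hat J_i^q(k_i\wedge k^*_{3-i})\le\gamma_i+\delta,\qquad \hat J_i^q(k_1^*\wedge k_2^*)\ge\gamma_i-\delta .
\]
\end{lem}

\begin{proof}
The $k_i^*$ are grid strategies. Let $\rho'=k_i\wedge k^*_{3-i}$, which belongs to $A_i(e)$. Dropping the superscript $i$, we have
\[
\hat Z_{\rho'}=y+\sum_l\Big(1_{\{\rho'\ge l\}}z_{l,N}+\sum_{k\in\cK,\,k<l}1_{\{\rho'=k\}}z_{l,k}\Big).
\]
The indicators in the $l$-th term are $\cF_{t_{l-1}}$-measurable. Hence $\hat Z_{\rho'}-y$ is a square integrable stochastic integral with respect to $B'$, and $E[\hat Z_{\rho'}G_T]=0$ for all $G\in\cG$. In the same way $E[\hat\mu_{\rho'}]=0$. If $G$ takes its values in $I_i$, it follows that
\[
E[h_{\rho'}(\bw,G_T+q_i)]\le E[\psi_{\rho'}(\bw,\hat Z_{\rho'})-\hat\mu_{\rho'}]\le\gamma_i+\delta .
\]

For the second inequality, let $G\in\cG$ be the martingale $E_t[\hat G]$ stopped on reaching an endpoint of $I_i$. On the event that it is stopped at a given endpoint $x$, the variables $(\hat G-x)^+$ and $(\hat G-x)^-$ have the same expectation. On that event, one of them bounds $|\Pi_{I_i}\hat G-G_T|$ and the other is at most $\dist(\hat G,I_i)$. If no endpoint is reached, then $G_T=\hat G$. Hence $E|\Pi_{I_i}\hat G-G_T|\le E[\dist(\hat G,I_i)]$. Since $E[\hat\nu]=0$, we obtain
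\[
E[h_{\rho(e)}(\bw,G_T+q_i)]\ge E[\chi_{\rho(e)}(\bw,\hat G)]\ge\gamma_i-\delta . \qedhere
\]
\end{proof}

We shall find a certificate on a finite tree. Let $n\ge1$. In an {\it $n$-tree} each of the $N$ periods consists of $n$ cycles followed by a coin toss, and each cycle consists of $D$ steps, of types $1,\dots,D$ in this order. At step $r$, whose type we denote by $j(r)$, a fair sign $\sigma_r$ is drawn independently of the past. The coin of period $l$ is a bit $e_l$, whose conditional law may depend on the past.

Let $\iota_1,\dots,\iota_D$ be the standard basis of $\R^D$. On the tree, $\bw$ denotes the vector whose $l$-th entry is
\[
\sqrt{T/(Nn)}\sum_{r\text{ in period }l}\sigma_r\iota_{j(r)}.
\]
An {\it $n$-tree control} consists of the laws of the coins and of increments
\begin{equation}\label{treeM}
M_l=\sum_{r\text{ in period }l}\alpha_r\sigma_r+\beta_l .
\end{equation}
Here $\alpha_r\in\V_{j(r)}$ is known before step $r$. The vector $\beta_l\in\V_1$ is known after the $l$-th toss and has conditional mean zero just before it. Thus the coins count as traded noise.

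\begin{lem}\label{tree}
For every $\kappa>0$ there is a constant $c_\kappa$ with the following property. For every $n$ there are $q,\gamma,y$ such that (\ref{fix}) holds, and an $n$-tree control such that
\[
f(\bw,M,e)\le2\kappa\Lambda^2\quad\text{a.s.},\qquad \sum_lE|M_l|^2\le c_\kappa .
\]
\end{lem}

\begin{proof}
{\it Step 1: a fixed point.} Let $\cH_k$ be generated by the signs of the first $k$ periods. Let $\cN_k$ be the space of real sums $\sum\alpha_r\sigma_r$ over the steps of period $k$ with $j(r)>d$, where $\alpha_r$ is a function of the earlier signs.

For $k\in\cK_1\cup\cK_2$ let $p_k$ be an $\cH_k$-measurable variable with values in $[0,1]$. Put $p_N=1$, and $p_k=0$ for $k\notin\cK$. The pair $(p,q)$ ranges over a finite dimensional compact box. For each player, omitting the superscript $i$, define
\[
S_k(x)=\min_{\zeta\in\cN_{k+1}+\dots+\cN_N}E\big[\psi_k(\bw,x+\zeta)+\kappa\zeta^2\,\big|\,\cH_k\big],\qquad k\in\cK,
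\]
where $\zeta=0$ if $k=N$. Put $S_k=0$ for $k\notin\cK$ and $C_N=0$. Define backwards, for $k=N,\dots,1$,
\[
\Phi_k=p_kS_k+(1-p_k)C_k,\qquad C_{k-1}(x)=\min_{\zeta\in\cN_k}E\big[\Phi_k(x+\zeta)+\kappa\zeta^2\,\big|\,\cH_{k-1}\big].
\]
The minima are taken atom by atom. By induction, these functions are convex and $\Lambda$-Lipschitz in $x$, lie between $-\Lambda$ and $\Lambda(1+|x|)$, and are continuous in $(p,q,x)$. Each minimization is strictly convex. Comparison with $\zeta=0$ shows that the minimizer has conditional second moment at most $(\Lambda/\kappa)^2$. The minimizers are therefore unique and continuous in $(p,q,x)$.

Let $y_0$ minimize $C_0(x)+\kappa x^2$, so that $|y_0|\le\Lambda/\kappa$. Let $y_k-y_{k-1}$ be the minimizer in $C_{k-1}(y_{k-1})$. For $k\in\cK$ let $Z_k-y_k$ be the minimizer in $S_k(y_k)$. Put $y^i=y^i_0$ and $\gamma_i=C^i_0(y^i_0)$. The map
\begin{align*}
p_k&\mapsto\Pi_{[0,1]}\big(p_k+S^i_k(y^i_k)-C^i_k(y^i_k)\big)\qquad(i=1,2,\ k\in\cK_i),\\
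q&\mapsto\Pi_{[-\bar q,\bar q]}\big(q+F(\gamma)\big)
\end{align*}
is continuous in $(p,q)$. By Brouwer's theorem it has a fixed point, which we use from now on. Then (\ref{fix}) holds. Moreover, for $k\in\cK_i$,
\begin{equation}\label{obey}
p_k=1\ \text{ on }\{S^i_k(y^i_k)>C^i_k(y^i_k)\},\qquad p_k=0\ \text{ on }\{S^i_k(y^i_k)<C^i_k(y^i_k)\}.
\end{equation}
Given all the signs, let the coins be independent, with $e_k=1$ having probability $p_k$. Let $\bar\cH_k=\cH_k\vee\sigma(e_1,\dots,e_k)$ and $\rho=\rho(e)$. We discard atoms of probability zero. In the next two steps we fix a player $a_i$.

\medskip
{\it Step 2: the bound on deviations.} Put $V_l=e_lS_l(y_l)+(1-e_l)C_l(y_l)$. By construction,
\[
E[V_l|\bar\cH_{l-1}]\le C_{l-1}(y_{l-1}),\qquad E[\psi_k(\bw,Z_k)|\bar\cH_k]\le S_k(y_k).
\]
For $k\in\cK$ define
\begin{equation}\label{mu}
\hat\mu_k=\sum_{l\le k}\big(V_l-E[V_l|\bar\cH_{l-1}]\big)+\psi_k(\bw,Z_k)-E[\psi_k(\bw,Z_k)|\bar\cH_k].
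\end{equation}
Then
\[
\psi_k(\bw,Z_k)-\hat\mu_k\le\gamma_i+\sum_{1\le l<k}\big(C_l(y_l)-V_l\big)+S_k(y_k)-V_k .
\]
Let $k\in A_i(e)$. For $l\in\cK_i$, (\ref{obey}) gives $V_l=\max\{S_l(y_l),C_l(y_l)\}$. For $l\notin\cK_i$ with $l<k$ we have $e_l=0$, so $V_l=C_l(y_l)$. If $k\notin\cK_i$ we have $e_k=1$, so $V_k=S_k(y_k)$. Hence
\begin{equation}\label{upper}
\psi_k(\bw,Z_k)-\hat\mu_k\le\gamma_i\qquad\text{for all }k\in A_i(e).
\end{equation}

{\it Step 3: the hedge.} Let $\bar\cN$ be the space of variables $Z=x+\zeta_1+\dots+\zeta_N$, where $x\in\R$ and $\zeta_l$ is a sum as in $\cN_l$ whose coefficients may also depend on the earlier coins. We claim that
\begin{equation}\label{dp}
E[\psi_\rho(\bw,Z)+\kappa Z^2]\ge\gamma_i\qquad\text{for all }Z\in\bar\cN.
\end{equation}
Put $Z^{(k)}=x+\zeta_1+\dots+\zeta_k$ and $Q_k=E[\psi_\rho(\bw,Z)+\kappa\sum_{l>k}\zeta_l^2\,|\,\bar\cH_k]$.

Consider an atom of $\bar\cH_k$ on which $\rho=k$. Averaging over the later coins, given the signs, turns $\sum_{l>k}\zeta_l$ into an element of $\cN_{k+1}+\dots+\cN_N$, because the law of each coin depends only on earlier signs. Orthogonality of the $\zeta_l$ and Jensen's inequality then give $Q_k\ge S_k(Z^{(k)})$ on $\{\rho=k\}$.

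Next, $Q_k\ge C_k(Z^{(k)})$ on $\{\rho>k\}$, by backward induction. Indeed, on this event $Q_{k+1}\ge e_{k+1}S_{k+1}(Z^{(k+1)})+(1-e_{k+1})C_{k+1}(Z^{(k+1)})$, and $Z^{(k+1)}$ is known before the toss of $e_{k+1}$. Hence
\[
Q_k\ge E[\Phi_{k+1}(Z^{(k+1)})+\kappa\zeta_{k+1}^2|\bar\cH_k]\ge C_k(Z^{(k)}).
\]
The left side of (\ref{dp}) equals $Q_0+\kappa x^2\ge C_0(x)+\kappa x^2\ge C_0(y_0)$, which proves the claim.

Let $Z^*$ minimize the left side of (\ref{dp}) over $\bar\cN$. Comparison with $0$ gives $\|Z^*\|_2\le\Lambda/\kappa$. This is a finite dimensional convex problem, so some subgradient at $Z^*$ is orthogonal to $\bar\cN$. By concavity of $h_k$, the subgradients of $\psi_k$ in $z$ are the negatives of the maximizers in its definition. There is thus an $I_i$-valued $g^*$ such that
\[
\psi_\rho(\bw,Z^*)=h_\rho(\bw,g^*+q_i)-Z^*g^*,\qquad \hat G:=g^*-2\kappa Z^*\perp\bar\cN .
\]
In particular $E[Z^*g^*]=2\kappa E[(Z^*)^2]$. By (\ref{dp}), $E[h_\rho(\bw,g^*+q_i)]\ge\gamma_i+\kappa E[(Z^*)^2]$. As $\chi_\rho$ is $\Lambda$-Lipschitz,
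\begin{equation}\label{lower}
E[\chi_\rho(\bw,\hat G)]\ge\gamma_i+\kappa E\big[(Z^*)^2-2\Lambda|Z^*|\big]\ge\gamma_i-\kappa\Lambda^2 .
\end{equation}

{\it Step 4: the control.} Put $\hat Z_k=Z_k$ and $\hat\nu=\chi_\rho(\bw,\hat G)-E[\chi_\rho(\bw,\hat G)]$. Every variable on the tree is the sum of its mean and of its martingale differences at the steps and at the tosses. For $\hat Z_k$ the mean is $y_0$, and only steps with $j(r)>d$ contribute. Since $\hat G\perp\bar\cN$, its mean is zero and these steps do not contribute to it.

For $l\le k$, the contributions of period $l$ to $\hat Z_k$ and $\hat\mu_k$ are $y_l-y_{l-1}$ and $V_l-E[V_l|\bar\cH_{l-1}]$. They do not depend on $k$. So the contributions of period $l$ to $\hat G,\hat\nu,\hat Z_k,\hat\mu_k$, for both players, form a vector $M_l$ as in (\ref{treeM}), and (\ref{sums}) holds. By (\ref{upper}) and (\ref{lower}), $f\le2\kappa\Lambda^2$.

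Finally, $y_l$, $Z_k$ and $Z^*$ have $L^2$ norms at most $(N+2)\Lambda/\kappa$. The variable $g^*$ is bounded by $\Lambda$, and $S_l,C_l,\psi_k,\chi_k$ have linear growth uniformly in $n$. Hence $\sum_lE|M_l|^2$ is bounded uniformly in $n$.
\end{proof}

It remains to return to the Brownian market. The tree control has bounded energy, but it may oscillate at every step, and it may make large jumps. The next lemma shows that this gives it no advantage over Brownian controls.

\begin{lem}\label{transfer}
For all $\lambda,\delta>0$ there is an $n$ with the following property. Let $f(\bw,M,e)\ge0$ be any function which is $\lambda$-Lipschitz in $(\bw,M)$. Then for every $n$-tree control there is a Brownian control such that
\[
E^{\rm Brownian}[f]\le E^{\rm tree}[f]+\delta\Big(1+\sum_lE^{\rm tree}|M_l|^2\Big).
\]
\end{lem}

\begin{proof}
We first treat one period, of length $\Delta=T/N$. Let $\phi\ge0$ be $\lambda$-Lipschitz on $\R^D\times\V$. Put
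\[
\mathcal X^H_t=\Big(W_t,\sum_j\int_0^tH^j\,dW^j\Big),\qquad v(t,x)=\inf_HE[\phi(x+\mathcal X^H_t)],
\]
where the $H^j$ are bounded, predictable and $\V_j$-valued. Let $\mathcal X$ be the pair formed by the entry of $\bw$ and the increment $M$ of one period of an $n$-tree. We claim that, for every $\delta'>0$,
\begin{equation}\label{one}
E[\phi(\mathcal X)]\ge v(\Delta,0)-\delta'(1+E|M|^2)
\end{equation}
as soon as $n$ exceeds a bound which does not depend on $\phi$ or on the control.

\medskip
{\it Step 1: a smooth subsolution.} The function $v$ is $\lambda$-Lipschitz in $x$, and $0\le v(t,\cdot)\le\phi+\lambda\sqrt{Dt}$. Since the $\V_j$ are linear spaces, Brownian scaling shows that the set of laws of $(W_t/\sqrt t,\sum_j\int_0^tH^jdW^j)$ does not depend on $t>0$. Hence
\[
|v(t,x)-v(t',x)|\le\lambda\sqrt D\,|\sqrt t-\sqrt{t'}|,\qquad t,t'>0.
\]
For constant $H$ and $s,t>0$ we also have
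\begin{equation}\label{dpp}
v(t+s,x)\le E[v(t,x+\mathcal X^H_s)].
\end{equation}
To see this, use $H$ up to time $s$ and split a large ball into finitely many small cells. If $x+\mathcal X^H_s$ lies in a cell, continue with a control which is nearly optimal for one point of that cell. By the Lipschitz property it is nearly optimal on the whole cell. Outside the ball continue with zero. The error there is small in expectation, because $v\ge0$ and $\phi$ has linear growth.

Let $\eta>0$, and let $\varrho$ be a smooth probability density with compact support in $(0,\eta^2)\times\{|x'|<\eta\}$. For $t\ge0$ put
\[
\bar v(t,x)=\int v(t+s,x+x')\varrho(s,x')\,ds\,dx'.
\]
The derivatives of $\bar v$ of orders one to three are bounded, as multilinear forms, by a constant $c$ which depends only on $\lambda$, $\varrho$ and the dimensions. With $\eta'=\lambda(1+\sqrt D)\eta$,
\begin{equation}\label{ends}
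\bar v(0,\cdot)\le\phi+\eta',\qquad \bar v(\Delta,0)\ge v(\Delta,0)-\eta'.
\end{equation}
Inequality (\ref{dpp}) is invariant under translations, so $\bar v$ satisfies it too. Letting $s\downarrow0$, we get
\begin{equation}\label{hjb}
\partial_t\bar v\le\frac12\sum_j\nabla^2\bar v[(\iota_j,H^j)]\qquad\text{for all }H^j\in\V_j,
\end{equation}
where $\nabla^2\bar v[\cdot]$ is the quadratic form of the Hessian in $x$. Multiplying one $H^j$ by a large number shows that $\bar v(t,\cdot)$ is convex along $\{0\}\times\V_j$, for each $j$.

\medskip
{\it Step 2: one step of the tree.} Define
\[
\Psi_j(t,x)=\inf_{H\in\V_j}\Big\{\frac12\nabla^2\bar v(t,x)[(\iota_j,H)]+\eta|H|^2\Big\}.
\]
By this convexity, the expression in braces is at least $\eta|H|^2-c|H|-c/2$. At $H=0$ it is at most $c/2$. Fix $K>0$ with $\eta K^2\ge cK+c$. The infimum may then be restricted to $|H|\le K$. It follows that $\Psi_j\le c/2$ and that $\Psi_j$ is Lipschitz in $x$. By (\ref{hjb}), $\partial_t\bar v\le\sum_j\Psi_j$.

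Put $s=\Delta/n$. Below, $c'$ denotes constants independent of $n$, $\phi$ and the control. For $\alpha\in\V_j$ and $\zeta=(\sqrt s\,\iota_j,\alpha)$ we claim that
\begin{equation}\label{step}
\frac{\bar v(t,x+\zeta)+\bar v(t,x-\zeta)}2-\bar v(t,x)+\eta|\alpha|^2\ge s\Psi_j(t,x)-c's^{3/2}.
\end{equation}
If $|\alpha|\le K\sqrt s$, this is Taylor's formula. If $|\alpha|>K\sqrt s$, expand in the direction $(\iota_j,0)$ around the two points $x\pm(0,\alpha)$, and use convexity along $(0,\alpha)$. The left side of (\ref{step}) is then at least
\[
\eta|\alpha|^2-c\sqrt s\,|\alpha|-cs/2\ \ge\ cs/2\ \ge\ s\Psi_j(t,x).
\]

{\it Step 3: proof of (\ref{one}).} Let $x_m$ be the position of the tree process after $m$ cycles, with $x_0=0$. Apply (\ref{step}) to the $D$ steps of cycle $m$, with $t=\Delta-(m-1)s$. Then move the time argument from $t$ to $t-s$. In doing so, evaluate each $\Psi_j$ and $\partial_t\bar v$ at $(t,x_{m-1})$; the resulting errors are controlled by their Lipschitz constants. Since $\partial_t\bar v\le\sum_j\Psi_j$, we obtain
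\[
E[\bar v(t-s,x_m)]\ge E[\bar v(t,x_{m-1})]-E\sum_{r\text{ in cycle }m}\big(\eta|\alpha_r|^2+c's|\alpha_r|\big)-c's^{3/2}.
\]
Now $s|\alpha_r|\le s^{3/2}+\sqrt s\,|\alpha_r|^2$, and $\sum_rE|\alpha_r|^2\le E|M|^2$ by orthogonality. Summing over the cycles gives
\[
E[\bar v(0,x_n)]\ge\bar v(\Delta,0)-(\eta+c'\sqrt s)E|M|^2-c'\sqrt s .
\]
The coin adds to $x_n$ a conditionally centered vector in $\{0\}\times\V_1$. By convexity, $E[\bar v(0,\mathcal X)]\ge E[\bar v(0,x_n)]$. In view of (\ref{ends}), we get (\ref{one}) by choosing $\eta$ small and then $n$ large.

\medskip
{\it Step 4: several periods.} Write $f_N=f$ as a function of $(\mathcal X_1,e_1,\dots,\mathcal X_N,e_N)$, where $\mathcal X_l$ consists of the $l$-th entries of $\bw$ and $M$. Define backwards
\[
f_{l-1}(\cdot)=\inf_HE\Big[\min_{e_l\in\{0,1\}}f_l(\,\cdot\,,\mathcal X^H_\Delta,e_l)\Big].
\]
These functions are nonnegative and $\lambda$-Lipschitz in the $\mathcal X_l$. On the tree, apply (\ref{one}) conditionally on the first $l-1$ periods. This gives $E[f_l]\ge E[f_{l-1}]-\delta'(1+E|M_l|^2)$, and therefore
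\[
f_0\le E^{\rm tree}[f]+\delta'\Big(N+\sum_lE^{\rm tree}|M_l|^2\Big).
\]
In the Brownian model, choose $H$ in each period from finitely many nearly optimal controls according to the past, as in the proof of (\ref{dpp}). Choose $e_l$ to attain the minimum. This yields a Brownian control with $E[f]\le f_0+\delta'$. It remains to take $\delta'=\delta/(N+1)$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorems \ref{param} and \ref{main}]
Choose $\kappa$ with $2\kappa\Lambda^2\le\e$. Let $\lambda$ be the common Lipschitz constant of the functions (\ref{f}). Let $n$ be given by Lemma \ref{transfer} for $\lambda$ and $\delta=\e/(1+c_\kappa)$. For this $n$, take $q,\gamma,y$ and the tree control from Lemma \ref{tree}. Then (\ref{fix}) holds, and Lemma \ref{transfer} provides a Brownian control with $E[f]\le2\e$.

Put $\tau_i^*=t_{k_i(e)}$. Lemma \ref{verify} and Lemma \ref{reduce}(i) give $J_i^q(\tau_1^*,\tau_2^*)\ge\gamma_i-4\e$. Together with Lemma \ref{reduce}(ii), they also show that no deviation in $\cT$ gives $a_i$ more than $\gamma_i+6\e$. Since $\e$ was arbitrary, both theorems follow.
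\end{proof}

\section{Application to game contingent claims}

Let $a_1$ be the seller and $a_2$ the buyer of a game contingent claim (GCC for short). If the seller cancels at $\tau_1$ and the buyer exercises at $\tau_2$, the seller pays the discounted amount
\[
\Gamma(\tau_1,\tau_2)=U_{\tau_1}1_{\{\tau_1<\tau_2\}}+L_{\tau_2}1_{\{\tau_2\le\tau_1,\,\tau_2<T\}}+\xi1_{\{\tau_1=\tau_2=T\}}.
\]
We call the GCC {\it bounded} if $L\le U$ are adapted and continuous, $L_T\le\xi\le U_T$, and $|L|,|U|\le b$ for some $b>0$. Then {\bf A1} and {\bf A2} hold for
\[
(X^1,Y^1,\xi^1)=(-U,-L,-\xi),\qquad (X^2,Y^2,\xi^2)=(L,U,\xi).
\]
If the contract is sold for a premium $q$, the parties play the game
\[
J_1^q=\cU_1(q-\Gamma),\qquad J_2^q=\cU_2(\Gamma-q).
\]
Without the contract, $a_i$ obtains $\cU_i(0)$.

For exponential utilities the equilibria do not depend on $q$, so one can solve the game first and compute a price afterwards. For other utilities the premium changes the players' attitude to risk, and hence their stopping times. Price and equilibrium must then be found together.

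\begin{thm}\label{price}
In the market of Section 2, assume {\bf A3} and consider a bounded GCC. For every $\theta\in[0,1]$ there is a premium $q^*\in[-b,b]$ with the following property. For every $\e>0$, the game with premium $q^*$ has an $\e$-NEP at which
\[
\Big|\theta\big(J_1^{q^*}-\cU_1(0)\big)-(1-\theta)\big(J_2^{q^*}-\cU_2(0)\big)\Big|\le\e .
\]
\end{thm}

For $\theta=1$ the premium $q^*$ is an indifference price of the seller, and for $\theta=0$ it is one of the buyer. We do not claim that these prices are unique.

\begin{proof}
Apply Theorem \ref{param} with $\bar q=b$, with $1/m$ in place of $\e$, and with
\[
F(\gamma)=(1-\theta)(\gamma_2-\cU_2(0))-\theta(\gamma_1-\cU_1(0)).
\]
We obtain a premium $q^{(m)}$ and a $(2/m)$-NEP for it. Its utilities $J=(J_1,J_2)$ satisfy $|J_i-\gamma_i|\le1/m$, so $|F(J)-F(\gamma)|\le1/m$.

If $|q^{(m)}|<b$, then $F(\gamma)=0$ by (\ref{fix}). If $q^{(m)}=b$, then (\ref{fix}) gives $F(\gamma)\ge0$, while $\Gamma\le b$ and the monotonicity of $\cU_i$ give $F(J)\le0$. If $q^{(m)}=-b$, both inequalities are reversed. In all cases $|F(J)|\le1/m$.

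Let $q^*$ be the limit of a subsequence of $(q^{(m)})$. By (\ref{cont}), $J_i^{q^{(m)}}\to J_i^{q^*}$ uniformly on $\cT^2$ along this subsequence. For large $m$ in it, the $m$-th pair of stopping times has the required properties.
\end{proof}

Exact equilibria exist for two exponential utilities under the assumptions of \cite{KK}. Our last result shows that they can fail to exist as soon as the buyer's utility is not exponential. The premium is included in the initial wealths $x_1,x_2$.

\begin{thm}\label{sharp}
Let $d'\ge1$ and $\ell_1=\ell_2=\infty$. Let $\varphi_1,\varphi_2:\R\to\R$ be strictly increasing and satisfy {\bf A3}. Suppose that $\varphi_2$ is $C^2$ and that $\varphi_2''/\varphi_2'$ is not constant. Then there are $x_2\in\R$ and a bounded GCC such that, for every $x_1\in\R$, the game with $u_i(x)=\varphi_i(x_i+x)$ has no NEP.
\end{thm}

\begin{proof}
Write $\varphi=\varphi_2$, and for $a>0$ put
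\[
\pi_a(x)=\varphi^{-1}\Big(\frac{\varphi(x+a)+\varphi(x-a)}2\Big)-x .
\]
As $a\to0$, $\pi_a(x)/a^2\to\varphi''(x)/(2\varphi'(x))$. So there are $a$ and $\bar x$ with $\pi_a'(\bar x)\ne0$. Let $\sigma$ be the sign of $W^D_T-W^D_{T/2}$, which is an untraded increment. Put
\[
x_2=\bar x+\pi_a(\bar x),\qquad \xi=a\sigma-\pi_a(\bar x),\qquad b_0=\|\xi\|_\infty,
\]
\[
L_t=-2b_0t/T,\qquad U_t=b_0+1 .
\]
This is a bounded GCC, and $L_t\le\xi$ for $t\ge T/2$.

The concave functions $\phi_0(g)=\varphi(x_2+g)$ and $\phi_1(g)=E[\varphi(x_2+g+\xi)]$ agree at $0$ and have different derivatives there. Let $\alpha$ be the value at $0$ of the concave envelope of $\phi_0\vee\phi_1$. Then
\[
\phi_0(0)=\phi_1(0)<\alpha\le\phi_0(b_0).
\]
Let $\alpha+yg$ be a supporting line of the envelope at $0$. Since $\phi_0(b_0+1)>\alpha$, we have $y>0$.

\medskip
{\it Step 1: $\sup_\tau J_2(T,\tau)\ge\alpha$.} Take any centered law on at most two points. For $t\in(0,T/2)$, martingale representation gives $G\in\cG$, constant after $t$, such that $G_t$ is a function of $B_t$ with this law. Let the buyer exercise at $t$ if $\phi_0(G_t)\ge\phi_1(G_t)$, and wait until $T$ otherwise. As $t\downarrow0$, the expected utility tends to the mean of $\phi_0\vee\phi_1$ under the given law. The supremum of these means is $\alpha$.

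\medskip
{\it Step 2: $J_2(T,\tau)<\alpha$ for every $\tau$.} Let $G\in\cG$. By concavity,
\[
\varphi(x_2+G_T+\xi)\le\varphi(x_2+G_{T/2}+\xi)+\varphi'(x_2+G_{T/2}+\xi)(G_T-G_{T/2}).
\]
The derivative is an affine function of $\sigma$ with bounded $\cF_{T/2}$-measurable coefficients, and $\sigma$ is a stochastic integral with respect to $B'$ over $[T/2,T]$. So the last term has conditional mean zero, and
\begin{equation}\label{nohedge}
E_{T/2}[\varphi(x_2+G_T+\xi)]\le\phi_1(G_{T/2}).
\end{equation}
On $\{\tau>T/2\}$ the buyer receives at most $\xi$. We use (\ref{nohedge}) on this event, Jensen's inequality on its complement, and then the supporting line. This gives
\[
J_2(T,\tau)\le\alpha+yE\big[L_\tau1_{\{\tau\le T/2\}}\big].
\]
The right side is less than $\alpha$ unless $P(0<\tau\le T/2)=0$. In that case, since $\cF_0$ is trivial, either $\tau=0$ a.s.\ or $\tau>T/2$ a.s. Then (\ref{nohedge}) and Jensen's inequality give $J_2(T,\tau)\le\phi_0(0)<\alpha$.

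\medskip
{\it Step 3: conclusion.} Suppose that $(\tau_1,\tau_2)$ is an NEP, and let $A=\{\tau_1<\tau_2\}$. Replacing $\tau_1$ by $T$ lowers the seller's payment by at least $1$ on $A$ and leaves it unchanged elsewhere.

Assume $P(A)>0$. By (\ref{L1}) there is a constant $K$ such that $P(A\cap\{|G_T|\le K\})\ge P(A)/2$ along a maximizing sequence of gains for $J_1(\tau_1,\tau_2)$. Since $\varphi_1$ is strictly increasing, the replacement raises the expected utility of each of these gains by at least a fixed positive amount. This contradicts equilibrium.

Hence $P(A)=0$, and $J_2(\tau_1,\tau_2)=J_2(T,\tau_2)<\alpha$ by Step 2. On the other hand $\Gamma(\tau_1,\tau)\ge\Gamma(T,\tau)$ for all $\tau$, so $\sup_\tau J_2(\tau_1,\tau)\ge\alpha$ by Step 1. The buyer therefore has a profitable deviation, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DK} M.H.A. Davis and I. Karatzas, A deterministic approach to optimal stopping, in {\it Probability, Statistics and Optimisation} (F.P. Kelly, ed.), Wiley, 1994.

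\bibitem{DL} C. Dellacherie and E. Lenglart, Sur des probl\`emes de r\'egularisation, de recollement et d'interpolation en th\'eorie des martingales, {\it S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, Springer, 1981.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, {\it Probabilit\'es et Potentiel}, Chapitres V--VIII, Hermann, 1980.

\bibitem{dol} Y. Dolinsky, On shortfall risk minimization for game options, {\it Mod. Stoch. Theory Appl.} 7 (2020).

\bibitem{GQ} M. Grigorova and M.-C. Quenez, Optimal stopping and a non-zero-sum Dynkin game in discrete time with risk measures induced by BSDEs, {\it Stochastics} 89 (2017).

\bibitem{HH} S. Hamad\`ene and M. Hassani, The multi-player nonzero-sum Dynkin game in continuous time, {\it SIAM J. Control Optim.} 52 (2014); arXiv:1110.5889.

\bibitem{HZ} S. Hamad\`ene and J. Zhang, The continuous time nonzero-sum Dynkin game problem and application in game options, {\it SIAM J. Control Optim.} 48 (2010); arXiv:0810.5698.

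\bibitem{HeHo} V. Henderson and D. Hobson, Risk aversion, indivisible timing options, and gambling, {\it Oper. Res.} 61 (2013).

\bibitem{KLSX} I. Karatzas, J.P. Lehoczky, S.E. Shreve and G.-L. Xu, Martingale and duality methods for utility maximization in an incomplete market, {\it SIAM J. Control Optim.} 29 (1991).

\bibitem{KW} I. Karatzas and H. Wang, Utility maximization with discretionary stopping, {\it SIAM J. Control Optim.} 39 (2000).

\bibitem{KK} K. Kentia and C. K\"uhn, Nash equilibria for game contingent claims with utility-based hedging, {\it SIAM J. Control Optim.} 56 (2018); arXiv:1707.09351.

\bibitem{kifer} Y. Kifer, Game options, {\it Finance Stoch.} 4 (2000), 443--463.

\bibitem{krylov} N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, {\it Probab. Theory Related Fields} 117 (2000).

\bibitem{kuhn} C. K\"uhn, Game contingent claims in complete and incomplete markets, {\it J. Math. Econom.} 40 (2004).

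\bibitem{LS} R. Laraki and E. Solan, Equilibrium in two-player non-zero-sum Dynkin games in continuous time, {\it Stochastics} 85 (2013); arXiv:1009.5627.

\bibitem{PT} E.C. Prescott and R.M. Townsend, Pareto optima and competitive equilibria with adverse selection and moral hazard, {\it Econometrica} 52 (1984).

\bibitem{rogers} L.C.G. Rogers, Monte Carlo valuation of American options, {\it Math. Finance} 12 (2002), 271--286.

\end{thebibliography}

\end{document}
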